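# Construction of Bayesian Deformable Models with Unknown Noise Level: Convergence of SAEM-MCMC under a Sharp Step-Size Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Allassonnière, Kuhn and Trouvé proved that the SAEM-MCMC algorithm for dense deformable templates converges, provided that the noise variance is known and that the critical points satisfy an unverified boundedness hypothesis. We remove both restrictions. When the variance is estimated, the maximization step can be multivalued and discontinuous, so we prove a general convergence theorem which allows this. We also replace square summability of the steps $\Delta_k$ by $\Delta_k\log^2k\to0$, and show that this condition is necessary for their sampler.

## 1. Introduction

A deformable template model describes a population of images as noisy, randomly deformed copies of one template. In the Bayesian formulation of [2], the deformations are hidden variables. The parameters are the template, the noise variance and the covariance of the deformations. Allassonnière, Kuhn and Trouvé [4] estimate them by stochastic approximation EM (SAEM) [10, 13], using a hybrid Gibbs sampler and the truncations of [5].

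Their main result [4, Corollary 1] is almost sure convergence to the critical set of the posterior. It requires that

1. the noise variance be fixed, although their experiments estimate it;
2. all critical points lie in one sublevel set of the Lyapunov function, a hypothesis they leave open;
3. $\sum\Delta_k^2<\infty$, together with further conditions on the truncation thresholds.

Later work has relaxed other hypotheses. Allassonnière and Kuhn [3] treat a Langevin sampler, keeping a smooth M-step and hypothesis 2. Fort, Moulines, Schreck and Vihola [11] allow discontinuous update functions, but need a Hölder family of kernels and a compact stationary set. Andrieu and Vihola [6] handle non-smooth kernels by randomizing the steps. Subgeometric and biased samplers are studied in [9] and [12]. To our knowledge, no published result covers the algorithm of [4] without restriction 1 or 2.

We make three contributions. First, we prove convergence of SAEM-MCMC when the M-step picks an arbitrary element of a finite set of maximizers. The Markov kernel then jumps as the statistic moves, and the usual Poisson equation argument fails. We show instead that the likelihood orders the competing maximizers in a way that makes switches between them rare. Second, we deduce convergence for the deformable model, for all data and hyper-parameters, with the variance fixed or estimated and without hypothesis 2. Third, we determine the admissible step sizes. The condition is $\Delta_k\log^2k\to0$, whereas $\Delta_k\log k\to0$ suffices for light-tailed martingale noise [14]. The extra logarithm is caused by Metropolis rejections.

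Several tools are borrowed. Our Lyapunov function is a version of the free energy of Neal and Hinton [16]. The use of a band of non-critical values as a barrier is classical [8], as are perturbed test functions [14]. Stretched exponential deviations for unbounded functions of Markov chains appear in [1]. Our study of the sampler starts from the projection argument of [4].

Sections 2 and 3 recall the model and the algorithm. Section 4 proves the general theorem and applies it. Section 5 shows that the step-size condition is necessary. Section 6 verifies the assumptions for the deformable model, and Section 7 concludes.

## 2. Observation model

### 2.1. Template and deformations

Images $y_1,\dots,y_n$ are observed at distinct pixels $v_u\in\mathbb R^2$, $u\in\Lambda$. Templates and deformation fields have the form
$$I_\alpha(v)=\sum_{j=1}^{k_p}K_p(v,v_{p,j})\alpha^j,\qquad z_b(v)=\sum_{j=1}^{k_g}K_g(v,v_{g,j})b^j,\quad b^j\in\mathbb R^2 .$$
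The kernel $K_p$ is continuous and bounded. Let $K^b\alpha$ be the image $u\mapsto I_\alpha(v_u-z_b(v_u))$. Independently for each $i$,
$$\beta_i\sim\mathcal N(0,\Gamma),\qquad y_i\mid\beta_i\sim\mathcal N(K^{\beta_i}\alpha,\sigma^2\mathrm{Id}).$$
The hidden variable is $\beta=(\beta_1,\dots,\beta_n)\in\mathbb R^N$, where $N=2nk_g$.

### 2.2. Bayesian model

The parameter $\theta=(\alpha,\sigma^2,\Gamma)$ ranges over $\Theta=\mathbb R^{k_p}\times(0,\infty)\times\mathrm{Sym}^+_{2k_g}$. Its prior density is proportional to
$$e^{-\frac12(\alpha-\mu_p)^t\Sigma_p^{-1}(\alpha-\mu_p)}\Big(\sigma^{-1}e^{-\sigma_0^2/2\sigma^2}\Big)^{a_p}\Big((\det\Gamma)^{-1/2}e^{-\mathrm{tr}(\Gamma^{-1}\Sigma_g)/2}\Big)^{a_g}.$$
The matrices $\Sigma_p,\Sigma_g$ are positive definite. We allow any $a_p,a_g,\sigma_0>0$, which includes the improper priors used in the experiments of [4].

## 3. Parameter estimation by stochastic approximation EM

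### 3.1. Model characteristics

The sufficient statistic $S$ has components
$$S_1=\sum_i(K^{\beta_i})^ty_i,\qquad S_2=\sum_i(K^{\beta_i})^tK^{\beta_i},\qquad S_3=\sum_i\beta_i\beta_i^t.$$
Put $n_p=n|\Lambda|+a_p$ and $Q_s(\alpha)=|y|^2-2\alpha^ts_1+\alpha^ts_2\alpha$. Up to a constant, the complete log-likelihood is $L(S(\beta),\theta)$, where $L=L_p+L_g$ and
$$-2L_p=\frac{Q_s(\alpha)+a_p\sigma_0^2}{\sigma^2}+n_p\log\sigma^2+(\alpha-\mu_p)^t\Sigma_p^{-1}(\alpha-\mu_p),$$
$$-2L_g=\mathrm{tr}\big(\Gamma^{-1}(s_3+a_g\Sigma_g)\big)+(n+a_g)\log\det\Gamma .$$
Thus $L(s,\theta)=\langle s,\phi(\theta)\rangle-\psi(\theta)$. Define
$$A(\eta)=\log\int e^{\langle\eta,S(\beta)\rangle}d\beta,\qquad w=\psi-A\circ\phi,\qquad \mathcal L=\{\nabla w=0\},$$
$$\Psi(s)=\max_\theta L(s,\theta),\qquad M(s)=\operatorname*{argmax}_\theta L(s,\theta).$$
The function $w$ is the negative log-posterior. The law of $\beta$ given $y$ and $\theta$ is $\pi_\theta\propto e^{\langle\phi(\theta),S\rangle}$, and the mean of $S$ under this law is $\bar s(\theta)=\nabla A(\phi(\theta))$. Let $\mathcal C$ be the closed convex hull of $S(\mathbb R^N)$.

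**Remark 1.** The set $M(s)$ need not be a singleton. Take one image with one pixel, $k_p=1$, $\mu_p=0$ and $(s_1,s_2)=(\kappa y,\kappa^2)$ with $\kappa\ne0$. Eliminating $\sigma^2$ leaves us to minimize
$$n_p\log\big((y-\kappa\alpha)^2+a_p\sigma_0^2\big)+\alpha^2/\Sigma_p .$$
The minimizers tend to $y/\kappa$ as $\sigma_0\to0$ and to $0$ as $\sigma_0\to\infty$. If $y^2>4n_p\kappa^2\Sigma_p$, the midpoint is never stationary. So there are two minimizers for some $\sigma_0$.

### 3.2. The algorithm with truncation on random boundaries

Fix compact sets $\mathrm K\subset\mathbb R^N$ and $\mathcal K_0\subset\mathcal C$. Fix also an increasing sequence of compact sets $\mathcal K_\kappa$ which eventually contains every bounded subset of $\mathcal C$. A *run* starts at some index $k_0$ from a point of $\mathrm K\times\mathcal K_0$ and iterates
$$\beta_k\sim\Pi_{\theta_{k-1}}(\beta_{k-1},\cdot),\qquad s_k=s_{k-1}+\Delta_k\big(S(\beta_k)-s_{k-1}\big),\qquad\theta_k\in M(s_k).\tag{1}$$
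From now on $\beta_k\in\mathbb R^N$ denotes the $k$th simulated vector. The maximizer may be selected by any non-anticipating rule.

Run number $\kappa$ is interrupted as soon as $s_k\notin\mathcal K_\kappa$ or $|s_k-s_{k-1}|>\varepsilon_k$. A new run then begins, with a starting index larger than that of the previous run. This covers Algorithm 1 of [4].

### 3.3. Transition probability of the Markov chain

The hybrid Gibbs kernel $\Pi_\theta$ visits the $N$ coordinates in turn. It proposes a new value from the conditional law of the current coordinate under $\mathcal N(0,\Gamma)^{\otimes n}$. It accepts the resulting vector $\tilde\beta$ with probability $1\wedge f_\theta(\tilde\beta)/f_\theta(\beta)$, where
$$f_\theta(\beta)=\exp\Big(-\sum_i|y_i-K^{\beta_i}\alpha|^2/2\sigma^2\Big).$$

## 4. Convergence analysis

### 4.1. A convergence theorem for multivalued M-steps

Here $S,\phi,\psi$ and $\Pi_\theta$ are general, with the notation of Section 3. Put $V=1+|S|$.

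**(A1)** $S$ is continuous, $V\to\infty$ at infinity, and $\mathcal C$ has nonempty interior. The maps $\phi,\psi$ are $C^1$ on the open set $\Theta$, and $\phi(\Theta)$ lies in the interior of the domain of $A$. The sublevel sets of $w$ are compact, and $w(\mathcal L)$ has empty interior.

**(A2)** For $s\in\mathcal C$, the set $M(s)$ is finite and nonempty. It stays in a compact subset of $\Theta$ when $s$ is bounded, and leaves every compact subset as $|s|\to\infty$. For $\theta\in M(s)$ we have $|\bar s(\theta)|\le C(1+|s|)$. Moreover $S=(S_p,S_g)$, $\Theta=\Theta_p\times\Theta_g$ and $L=L_p(s_p,\theta_p)+L_g(s_g,\theta_g)$, where $S_p$ is bounded and $L_g(s_g,\cdot)$ has a unique maximizer.

**(A3)** $\pi_\theta\Pi_\theta=\pi_\theta$. There are functions $V_\theta$ such that the following hold uniformly for $\theta,\tilde\theta$ in any compact set.

1. $\Pi_\theta(\beta,d\tilde\beta)\ge c(\beta,\tilde\beta)\,d\tilde\beta$, with $c$ continuous and positive.
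2. $\|\Pi_\theta(\beta,\cdot)-\Pi_{\tilde\theta}(\beta,\cdot)\|_{TV}\to0$ as $|\phi(\theta)-\phi(\tilde\theta)|\to0$, locally uniformly in $\beta$.
3. $V/C\le V_\theta\le CV$, and for some $\lambda>0$ and $\rho<1$,
$$\Pi_\theta V_\theta^2\le\rho V_\theta^2+C,\qquad \Pi_\theta e^{\lambda V_\theta}\le\rho e^{\lambda V_\theta}+C.$$
4. $(1-\Delta)V_{\tilde\theta}(\beta)\le V_\theta(\beta)$ whenever $\theta\in M(s)$ and $\tilde\theta\in M((1-\Delta)s+\Delta S(\beta))$.

**(A4)** The steps $\Delta_k\in(0,1]$ are non-increasing, and
$$\sum_k\Delta_k=\infty,\qquad\Delta_k\log^2k\to0,\qquad\sum_ke^{-c\varepsilon_k/\Delta_k}<\infty\ \text{ for all }c>0.$$
If $M$ is not single-valued, we also assume
$$\Delta_{k+1}^{-1/2}-\Delta_k^{-1/2}\to0.\tag{2}$$

The choice $\varepsilon_k=\infty$ is allowed. For single-valued $M$, the step conditions of [4] imply (A4). Condition (2) holds for $k^{-a}$, $0<a\le1$, and for $(\log k)^{-b}$, $b>0$. By monotonicity, $\Delta_k\log^2k\to0$ is equivalent to
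$$\sum_ke^{-c/\sqrt{\Delta_k}}<\infty\quad\text{for all }c>0.\tag{3}$$

**Theorem 1.** *Assume (A1)–(A4). Almost surely there are finitely many runs. Along the last run, $(\theta_k)$ is relatively compact in $\Theta$, $w(\theta_k)$ converges, $\bar s(\theta_k)-s_k\to0$, and $d(\theta_k,\mathcal L)\to0$.*

We use the following standard facts. Under (A1), $\nabla^2A$ is positive definite, $\bar s(\theta)\in\operatorname{int}\mathcal C$, and the convex conjugate $A^*$ is finite and continuous on $\operatorname{int}\mathcal C$ [7, Chapter 9]. Under (A3), each $\Pi_\theta$ is geometrically ergodic, uniformly over compact sets of starting points. It satisfies the law of large numbers for $S$ and the central limit theorem for bounded functions [15, Chapters 16–17].

Since $\nabla w(\theta)=-\nabla_\theta L(\bar s(\theta),\theta)$, a point $\theta\in M(s)$ with $s=\bar s(\theta)$ is critical. For $\theta\in M(s)$ and $\tilde\theta\in M(\tilde s)$, the definitions give
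$$w(\theta)=\langle s,\phi(\theta)\rangle-A(\phi(\theta))-\Psi(s),\qquad\langle\phi(\tilde\theta)-\phi(\theta),\tilde s-s\rangle\ge0.\tag{4}$$

#### Moment bounds

Fix $R$, and let $H$ be the compact set $\bigcup\{M(s):s\in\mathcal C,\ |s|\le R+1\}$. Consider (1) without truncation, started at a large index $k_0$ with $|s_{k_0}|\le R$. Write $V_k=V(\beta_k)$ and $t_{k,l}=\sum_{k<i\le l}\Delta_i$. Let $\mathbb E_k,\mathbb P_k$ denote conditioning on the past up to index $k$. Set
$$\tau_R=\inf\{l:|s_l|>R\},\qquad\tau=\tau_R\wedge\inf\{l:V_l>\Delta_l^{-1/2}\}.$$
Before $\tau$ we have $|s_l-s_{l-1}|\le C\Delta_l^{1/2}$. Constants may depend on $R$.

**Lemma 1.** *There is $\rho_1<1$ such that the following hold for $k<\tau_R$.*

*(a) $\mathbb E_k[V_l^p;\,l\le\tau_R]\le C(1+\rho_1^{l-k}V_k^p)$ for $l\ge k$ and $p=1,2$.*

*(b) If $R'$ is large enough and $V_k\le R'$, then $\mathbb P_k(k+m\le\tau_R,\ V_i>R'\text{ for }k<i<k+m)\le C_{R'}e^{-cm}$.*

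*(c) If $V_{k_0}\le R'$, then $\mathbb P(V_l>x,\ l\le\tau)\le C_{R'}e^{-cx}$.*

*Proof.* Let $u_l=V_{\theta_l}(\beta_l)$. By (A3), $u_l\le V_{\theta_{l-1}}(\beta_l)/(1-\Delta_l)$. Hence, on $\{l\le\tau_R\}$,
$$\mathbb E_{l-1}[u_l^p;\,l<\tau_R]\le\rho_1u_{l-1}^p+C$$
for $p=2$, and for $p=1$ by Jensen's inequality. Iterating gives (a) and (b). For $l<\tau$ we have $u_l\le V_{\theta_{l-1}}(\beta_l)+C\Delta_l^{1/2}$. So the same inequality holds for $e^{\lambda u_l}$ with $\tau$ in place of $\tau_R$, which gives (c). In each case the terminal index is covered by one more application of the drift condition. ∎

#### Switches between maximizers

Fix $s^*\in\mathcal C$ with $|s^*|\le R$. Let $\eta_1,\dots,\eta_J$ be the distinct values of $\phi$ on $M(s^*)$. Each $\eta_j$ determines a kernel $\Pi_j$, a mean $\bar s_j$ and, by (4), a value $w_j$ of $w$. Order them so that $w_1\le\dots\le w_J$. Strict convexity of $A$ and (4) give
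$$\langle\eta_j-\eta_i,\bar s_j-s^*\rangle>w_i-w_j\ge0\qquad(i>j).\tag{5}$$
If $s$ is close to $s^*$ and $\theta\in M(s)$, then $\phi(\theta)$ is close to exactly one $\eta_j$. We call this $j$ the *type* of $\theta$, and write $j_l$ for the type of $\theta_l$.

By the *local limit* we mean the limit $k\to\infty$, $s_k\to s^*$, with $k<\tau$, $V_k$ bounded and a fixed number of further steps. In this limit, by (A3), the chain can be coupled with a $\Pi_{j_k}$-chain until the type changes or $\tau$ occurs. The coupling fails with probability tending to zero.

**Lemma 2.** *Let $N(m)$ be the upper local limit, over $V_k\le\sqrt m$, of the conditional expectation of the number of type changes in $(k,k+m]$ before $\tau$. Then $N(m)=o(m)$.*

*Proof.* We may assume $J\ge2$, so that (2) holds. We first prove a locking property. For each $R'$ there are $n_0$ and $p>0$, independent of $m$, with the following property. If $j_k=j$ and $V_k\le R'$, then in the local limit, with probability at least $p$,

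> the first $l\in[k+n_0,k+m]$ with $l<\tau$ and $j_l\ne j$, if there is one, has $j_l<j$.

Let $z_l$ be the average of $S(\beta_i)$ over $k<i\le l$. On paths with bounded $V$,
$$s_l-s_k=\Delta_k(l-k)(z_l-s^*+o(1)).$$
By (5) and the inequality in (4), there is $\gamma>0$ such that $|z_l-\bar s_j|\le\gamma$ forces $j_l\le j$.

Let $\nu$ be the invariant law of $\Pi_j$ conditioned on a ball so large that $|\nu(S)-\bar s_j|<\gamma/4$. Draw $n_0$ independent points from $\nu$, and continue with $\Pi_j$. For large $n_0$, the law of large numbers shows that, with probability at least $1/2$, all averages of $S$ over $n_0$ or more initial points lie within $\gamma$ of $\bar s_j$.

By minorization, the law of the first $n_0$ steps of the actual chain dominates $c^{n_0}\nu^{\otimes n_0}$, whatever types occur. After those steps we use the coupling. This proves the locking property.

Now let $u_j$ count the *rises from $j$*, that is, the indices in the block with $j_l=j<j_{l+1}$. By Lemma 1, the expected number of indices with $V_l>R'$ is at most $Cm/R'$.

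Start an *attempt* at each index with $j_l=j$ and $V_l\le R'$, unless an attempt is in progress. End it at the first index, at least $n_0$ steps later, whose type differs from $j$. It fails if this type exceeds $j$. Otherwise, or if the block ends or $\tau$ occurs first, it succeeds.

An attempt contains at most $n_0+1$ rises from $j$, and succeeds with conditional probability at least $p$. Between two successes there must be a rise from some type below $j$. Therefore, in the local limit,
$$\mathbb E_ku_j\le\frac{Cm}{R'}+\frac{n_0+1}{p}\Big(1+\sum_{i<j}\mathbb E_ku_i\Big).$$
Since $R'$ is arbitrary, induction on $j$ shows that each of these expectations is $o(m)$. Finally, the number of downward changes is at most $J(1+\sum_ju_j)$. ∎

#### Averaging

Given a continuous vector-valued function $a$, put
$$x_l=\big\langle a(s_{l-1},\phi(\theta_{l-1})),\,S(\beta_l)-\bar s(\theta_{l-1})\big\rangle\mathbf 1_{l<\tau}.$$

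**Lemma 3.** *For each $\epsilon>0$ there is $m$ such that $\mathbb E_k|x_{k+1}+\dots+x_{k+m}|\le\epsilon mV_k$ for all large $k$.*

*Proof.* First work in the local limit at $s^*$, with $V_k\le\sqrt m$. Cut the block into pieces of length $m_0$. Call a piece bad if the sum of $x$ over it exceeds $C\epsilon m_0$ in modulus.

Consider a piece which starts with $V\le1/\epsilon$. For large $m_0$, the coupling and the law of large numbers show that, outside an event of probability $\epsilon+o(1)$, it can be bad only if it contains a type change or $\tau$. By Lemmas 1 and 2, the expected proportion of bad pieces is at most $C\epsilon$ when $m$ is a large multiple of $m_0$. Also $\sum_{k<l\le k+m}\mathbb E_kx_l^2\le Cm$. The Cauchy–Schwarz inequality then bounds the expected modulus of the sum by $C\sqrt\epsilon\,m$.

If $V_k>\sqrt m$, Lemma 1 gives the bound $C(m+V_k)\le\epsilon mV_k$ for large $m$. After renaming $\epsilon$, the assertion holds near each $s^*$, with some length $m(s^*)$.

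Cover $\mathcal C\cap\{|s|\le R\}$ by finitely many such neighbourhoods, and let $m$ be a common multiple of their lengths. For large $k$, the next $m$ statistics before $\tau$ stay in one of the neighbourhoods. Adding the bounds for consecutive blocks and using Lemma 1 gives $C\epsilon mV_k$. ∎

**Proposition 1.** *Let $\epsilon>0$, and let $k$ be large with $k<\tau$.*

*(a) Outside an event of conditional probability $Ce^{-c/\sqrt{\Delta_k}}$, for all $k<l<\tau$,*
$$\Big|\sum_{k<i\le l}\Delta_ix_i\Big|\le\epsilon(1+t_{k,l}),\qquad\sum_{k<i\le l}\Delta_iV_i\le C(1+t_{k,l}).$$

*(b) For each $R'$ there is $L_0$ such that, if $V_k\le R'$, then with conditional probability at least $1/2$ we have $\sum_{k<i\le l}x_i\le L_0+\epsilon(l-k)$ for all $l>k$.*

*Proof.* Let $\chi_l$ be $x_l$, $-x_l$ or $V_l\mathbf 1_{l<\tau}$. Define
$$b_l=\frac1m\sum_{i=1}^m\mathbb E_l\chi_{l+i},\qquad g_l=\sum_{i=1}^m\Big(1-\frac im\Big)\mathbb E_l\chi_{l+i},\qquad\xi_l=\chi_l+g_l-\mathbb E_{l-1}[\chi_l+g_l].$$
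Then
$$\chi_l=\xi_l+g_{l-1}-g_l+b_{l-1},\qquad|\chi_l|+|g_l|\le C_mV_l\mathbf 1_{l<\tau}.\tag{6}$$
For suitable $m$ we have $b_l\le\epsilon V_l$ in the first two cases, by Lemma 3. In the third case $b_l\le C+\epsilon V_l$, by Lemma 1.

(a) By (6) and the definition of $\tau$,
$$|\Delta_l\xi_l|\le C_m\Delta_l^{1/2},\qquad\mathbb E_{l-1}(\Delta_l\xi_l)^2\le C_m\Delta_k^{1/2}\Delta_lV_{l-1}.$$
Put $W_l=\sum_{k<i\le l}\Delta_iV_{i-1}$ and $\vartheta=c\Delta_k^{-1/2}$. Since $e^z\le1+z+z^2$ for $|z|\le1$, the process
$$\exp\Big(\vartheta\sum_{k<i\le l}\Delta_i\xi_i-\vartheta\epsilon W_l\Big)$$
is a supermartingale when $c$ is small enough. Outside an event of probability $e^{-\vartheta\epsilon}$, it follows that $\sum\Delta_i\xi_i\le\epsilon(1+W_l)$ for all $l$.

Summation by parts bounds $\sum\Delta_i(g_{i-1}-g_i)$ by $C_m\Delta_k^{1/2}$, because $\sum_{i\ge k}(\Delta_i-\Delta_{i+1})\Delta_i^{-1/2}\le2\Delta_k^{1/2}$. Hence
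$$\sum_{k<i\le l}\Delta_i\chi_i\le\sum_{k<i\le l}\Delta_ib_{i-1}+2\epsilon(1+W_l).$$
We also have $W_l\le\Delta_k^{1/2}+\sum_{k<i\le l}\Delta_iV_i$. The third choice of $\chi$, with $\epsilon=1/8$, therefore gives $W_l\le C(1+t_{k,l})$ and the second assertion. The first two choices then give the first assertion.

(b) The variables $\xi_l$ and $g_l$ have bounded second moments by Lemma 1. Apply the Hájek–Rényi inequality to $\sum\xi_i$ and Chebyshev's inequality to $g_l$. Outside an event of probability $C_{m,\epsilon,R'}/n_0$, the first three terms of (6), summed over $(k,l]$, are at most $\epsilon(n_0+l-k)$ for every $l$. As in (a), the third choice of $\chi$ gives $\sum V_i\mathbf 1_{i<\tau}\le C(n_0+l-k)$ for large $n_0$. The first choice then gives $\sum x_i\le C\epsilon(n_0+l-k)$. ∎

#### Proof of Theorem 1

**Step 1: a Lyapunov function.** Choose a compact convex set $\mathcal D$ inside the interior of the domain of $A$, with $\phi(H)\subset\operatorname{int}\mathcal D$. Set
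$$U(s)=\max_{\eta\in\mathcal D}\{\langle\eta,s\rangle-A(\eta)\}-\Psi(s),\qquad G(s,\theta)=U(s)-w(\theta).$$
Since $A$ is strongly convex on $\mathcal D$, the maximizer $\eta(s)$ is Lipschitz and is the gradient of the first term. For $|s|\le R$ and $\theta\in M(s)$,
$$c|s-\bar s(\theta)|^2\le G(s,\theta)\le\langle\eta(s)-\phi(\theta),\,s-\bar s(\theta)\rangle.\tag{7}$$
Indeed, by (4), $G$ is the increase of the concave function $\langle\cdot,s\rangle-A$ from $\phi(\theta)$ to $\eta(s)$. Concavity gives the upper bound. A short gradient step from $\phi(\theta)$ gives the lower bound.

Take $a(s,\eta)=\eta(s)-\eta$ and write $G_i=G(s_i,\theta_i)$. Using $\Psi(s_i)\ge L(s_i,\theta_{i-1})$ and (7), we get for $i<\tau$
$$U(s_i)-U(s_{i-1})\le\Delta_i(x_i-G_{i-1})+C\Delta_i^{3/2}V_i .$$
Apply Proposition 1(a) to this $a$ and to constant vectors. Outside an event of probability $Ce^{-c/\sqrt{\Delta_k}}$, for all $k<l<\tau$,
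$$U(s_l)\le U(s_k)-\sum_{k<i\le l}\Delta_iG_{i-1}+\epsilon(1+t_{k,l}),\tag{8}$$
$$\Big|s_l-s_k-\sum_{k<i\le l}\Delta_i\big(\bar s(\theta_{i-1})-s_{i-1}\big)\Big|\le\epsilon(1+t_{k,l}).\tag{9}$$

Let $I=[h_0,h_0+3\delta]$ contain no critical value of $w$. By (7) and compactness, $G\ge c_I>0$ whenever $U\in I$. Suppose (8) holds from some large index on, with $\epsilon\le\min(c_I,\delta)$. Then $U(s_l)$ cannot cross $I$ upwards before $\tau$. It would enter $I$ below $h_0+\delta$, since its increments are small, and (8) would then keep it below $h_0+2\delta$. We call such an interval a *barrier*. As $w(\mathcal L)$ is closed with empty interior, every open interval contains a barrier.

**Step 2: finitely many runs.** Start in $\mathrm K\times\mathcal K_0$, and let $k_1$ be the first index with $t_{k_0,k_1}\ge1$. Suppose (8) and (9) hold for all $k\ge k_0$, with $\epsilon\le1$.

By (9), (A2) and Gronwall's lemma, $|s_l|\le R_0$ for $l\le k_1$, $l<\tau$. The bound $R_0$ does not depend on $R$. If $k_1<\tau$, then by (9) again, $s_{k_1}$ is within $O(\epsilon)$ of a point $q s_{k_0}+(1-q)z$. Here $q\le e^{-1}$, and $z$ is a convex combination of the $\bar s(\theta_l)$, $l<k_1$.

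These means lie in a compact subset of $\operatorname{int}\mathcal C$ which depends only on $R_0$. For small $\epsilon$, so does $s_{k_1}$. Thus $U(s_{k_1})\le A^*(s_{k_1})-\Psi(s_{k_1})\le M_0$, with $M_0$ independent of $R$ and $\mathcal D$.

Now choose a barrier inside $(M_0,M_0+1)$. Choose $R>R_0+1$ such that $w>M_0+1$ on $M(s)$ whenever $|s|\ge R-1$. For small $\epsilon$ the barrier gives $w(\theta_l)\le U(s_l)\le M_0+1$ for $k_1\le l<\tau$. Hence $|s_l|<R-1$ for all $l<\tau$.

By Lemma 1(c), (3) and (A4), with probability tending to one as $k_0\to\infty$, we also have
$$V_l\le\Delta_l^{-1/2}\quad\text{and}\quad(R+1)\Delta_lV_l\le\varepsilon_l\qquad(k_0<l\le\tau).$$
On all these events $\tau=\infty$, and the run is never interrupted if $\mathcal K_\kappa\supset\mathcal C\cap\{|s|\le R\}$. Run $\kappa$ starts at an index at least $\kappa$. So the conditional probability that it is interrupted tends to zero uniformly, and there are almost surely finitely many runs.

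**Step 3: limit points of $(s_k)$.** A run that is never interrupted satisfies $\tau_R=\infty$ for some $R$. Redefine $\tau$ from a late index $k_0$ of this run. By Lemma 1(a), (c) and (3), the probability of $\{\tau_R=\infty,\ \tau<\infty\}$ tends to zero as $k_0\to\infty$. We may therefore work on $\{\tau=\infty\}$.

By the Borel–Cantelli lemma, for every $\epsilon$, (8) and (9) hold for all large $k$. The barriers force $U(s_k)$ to converge. Consequently, for every $\epsilon>0$, all large $k$ and all $l>k$,
$$\sum_{k<i\le l}\Delta_iG_{i-1}\le\epsilon(1+t_{k,l}),\qquad|s_l-s_k|\le Ct_{k,l}+\epsilon(1+t_{k,l}).\tag{10}$$
If $G(s^*,\cdot)>0$ on $M(s^*)$, then $G$ is bounded below by a positive constant near $s^*$. In that case (10) shows that $s^*$ is not a limit point. Every limit point therefore belongs to the compact set
$$\mathcal F=\{s\in\mathcal C:\ |s|\le R,\ s=\bar s(\theta)\text{ for some }\theta\in M(s)\}.$$

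It remains to prove that $\bar s(\theta_k)-s_k\to0$. This gives $G_k\to0$ by (7), and the other conclusions follow. It is immediate when $M$ is single-valued. In general we must exclude brief visits to the other maximizers.

**Step 4: ties at limit points.** Fix $s^*\in\mathcal F$. Exactly one type has $\bar s_j=s^*$, and by (7) it is $J$. We prove the following claim.

> There is a neighbourhood of $s^*$ such that, almost surely on $\{\tau=\infty\}$, only finitely many $k$ have $s_k$ in that neighbourhood and $j_k<J$.

The claim suffices. Shrink each neighbourhood until $|\bar s(\theta)-s|\le\epsilon$ for its maximizers of type $J$, and cover $\mathcal F$ by finitely many of them.

Assume $J\ge2$, and let $B_i$ be the open ball of radius $r/i$ around $s^*$. Let $P_+$ and $P_-$ be disjoint compact neighbourhoods of the $\theta_p$-components of the maximizers at $s^*$ of type $J$ and of type below $J$, respectively. Define the margin
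$$X(s)=\max_{P_+}L_p(s_p,\cdot)-\max_{P_-}L_p(s_p,\cdot).$$
For small $r$ and $s\in B_1$, the type is $J$ if $X>0$ and is below $J$ if $X<0$. Since $S_p$ is bounded, $|X(s_l)-X(s_{l-1})|\le C_1\Delta_l$. For $s,\tilde s\in B_1$,
$$X(\tilde s)-X(s)\le\langle\eta_J-\eta_j,\tilde s-s\rangle+o_r(1)|\tilde s_p-s_p|,\tag{11}$$
where $j<J$ is the type of a maximizer over $P_-$ at $s$, and $o_r(1)\to0$ as $r\to0$. The vector $\eta_J-\eta_j$ has no $g$-component. By (5), there is $\gamma>0$ with $\langle\eta_J-\eta_j,\bar s_j-s^*\rangle\le-2\gamma$ for all $j<J$.

We choose constants in this order: $R'$ large, $m$ large, $r$ small, and an index $k_2$ large. Let $T$ be the minimum of $\tau$ and the first index at which the chain completes a passage, begun after $k_2$, from $B_2$ to the complement of $B_1$ using only types below $J$. Put
$$\mathcal G=\{T<\infty\}\cup\{s_l\in B_1\text{ and }j_l<J\text{ for all large }l\}.$$
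In $B_1$, the function $G$ is bounded away from zero on types below $J$. So by (10), almost surely on $\{\tau=\infty\}$, the event $\mathcal G$ fails for all large $k_2$. It suffices to prove the claim outside $\mathcal G$ for each fixed large $k_2$.

*(a) Small margins occur rarely.* Call $k\in[k_2,T)$ *close* if $s_k\in B_3$, $V_k\le R'$ and $X(s_k)\le2C_1m\Delta_k$.

From a close index, use the minorization of Lemma 2 to force $n_1$ steps whose average statistic is near $\bar s_j$, with $j$ as in (11). Given any $L_0$, we can choose $n_1$ so that, with probability bounded below, $X(s_{k+n_1})<-L_0\Delta_{k+n_1}$. At the same time $s_{k+n_1}\in B_2$, and $V_{k+n_1}$ is bounded independently of $L_0$.

Afterwards, while $X<0$ and $l<T$, (11) gives
$$X(s_l)-X(s_{l-1})\le\Delta_l(x_l-\gamma),$$
where $a(s,\eta)$ is the $p$-component of $\eta_J-\eta$. Take $L_0$ from Proposition 1(b) with $\epsilon=\gamma$. As the steps are non-increasing, summation by parts shows that $X$ remains negative until $T$ with conditional probability at least $1/2$.

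Thus, after each close index $k$, with probability at least some $p>0$, we have $s_l\in B_1$ and $j_l<J$ throughout $[k+n_1,T)$. This has two consequences. The expected number of close indices of type $J$ is at most $n_1/p$. By Lévy's zero–one law, there are almost surely finitely many close indices outside $\mathcal G$.

*(b) Moderate margins can be reduced cheaply.* For $j<J$, let $f=\langle\eta_J-\eta_j,S-s^*\rangle$. This function is bounded and centred for $\Pi_J$. Its asymptotic variance is the mean conditional variance of the solution $g$ of $g-\Pi_Jg=f$. If that variance vanished, minorization would make $g$ almost everywhere constant. Then $f$ would vanish, contradicting $\operatorname{int}\mathcal C\ne\emptyset$.

By the central limit theorem, for large $R'$ there is $p_0>0$ with the following property for all large $m$. A $\Pi_J$-chain started in $\{V\le R'\}$ satisfies, with probability at least $2p_0$,
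$$\sum_{i=1}^mf(\beta_i)\le-2\sqrt m,\qquad V(\beta_m)\le R',\qquad\max_{i\le m}V(\beta_i)\le C_m .$$

Suppose $s_l\in B_3$, $V_l\le R'$ and $X(s_l)>2C_1m\Delta_l$. The type remains $J$ for $m$ steps. By the coupling and (11), with probability at least $p_0$, either $T$ occurs or those steps reduce $X$ by $\sqrt m\,\Delta_l$, move $s$ by $O_m(\Delta_l)$, and end in $\{V\le R'\}$.

For an integer $d\ge1$, call $k\in[k_2,T)$ *$d$-eligible* if
$$s_k\in B_4,\quad V_k\le R',\quad j_k=J,\quad X(s_k)\le d\Delta_k,\quad d\le\Delta_k^{-1/2}.$$
From such an index, repeat the preceding move at most $2d/\sqrt m+1$ times. The steps stay above $\Delta_k/2$ by (2), and $s$ stays in $B_3$. With probability at least $p_0^{2d/\sqrt m+1}$, we reach $T$ or a close index of type $J$ within $C_md$ steps. Each index reached is counted by at most $C_md+1$ starting indices. By (a),
$$\mathbb E\,\#\{d\text{-eligible indices}\}\le C\,d\,p_0^{-2d/\sqrt m},\tag{12}$$
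where $C$ does not depend on $d$.

*(c) Proof of the claim.* Work outside $\mathcal G$. Suppose $s_l\in B_5$ and $j_l<J$, so that $X(s_l)\le0$. Let $k<l$ be the last index with $V_k\le R'$. By Lemma 1(b) and (3), for all large $l$ such an index exists, and $l-k\le\Delta_k^{-1/2}/(2C_1)$. Then $s_k\in B_4$ by (10), and $X(s_k)\le C_1(l-k)\Delta_k$.

If $j_k<J$, then $k$ is close, which happens finitely often. Otherwise $k$ is $d$-eligible for $d=\lceil C_1(l-k)\rceil$, and the next return to $\{V\le R'\}$ takes at least $(d-1)/C_1$ steps. By Lemma 1(b) and (12), the expected number of such pairs $(k,d)$ is at most
$$C\sum_dd\,p_0^{-2d/\sqrt m}e^{-cd/C_1}.$$
Since $p_0$, $c$ and $C_1$ do not depend on $m$, the sum is finite for large $m$. This proves the claim and the theorem. ∎

### 4.2. Convergence theorem for the deformable template model

**Theorem 2.** *The model of Section 2 with the hybrid Gibbs sampler satisfies (A1)–(A3), whether $\sigma^2$ is fixed or estimated. When $\sigma^2$ is fixed, $M$ is single-valued.*

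The proof is given in Section 6.

**Corollary 1.** *Assume (A4). For all data and hyper-parameters, with $\sigma^2$ fixed or estimated, the algorithm almost surely restarts finitely often, the posterior density at $\theta_k$ converges, and $d(\theta_k,\mathcal L)\to0$. For each data set and Lebesgue-almost every $(\mu_p,\sigma_0^2,\Sigma_g)$, the sequence $\theta_k$ converges almost surely to a nondegenerate critical point.*

*Proof.* The first assertion follows from Theorems 1 and 2. For the second, use the coordinates $z=(\alpha,\sigma^{-2},\Gamma^{-1})$. Up to a constant, $w=w_0(z)+\langle b,z\rangle$, where
$$b=(-\Sigma_p^{-1}\mu_p,\ a_p\sigma_0^2/2,\ a_g\Sigma_g/2)$$
and $w_0$ does not depend on $b$. The middle coordinate is omitted when $\sigma^2$ is fixed.

By Sard's theorem applied to $\nabla w_0$, all critical points are nondegenerate for almost every $b$. Nondegenerate critical points lie on countably many smooth branches $z_i(b)$. The difference between the critical values on two branches has gradient $z_i(b)-z_j(b)$. So for almost every $b$, distinct critical points have distinct values. Since $w(\theta_k)$ converges, $(\theta_k)$ has only one limit point. ∎

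## 5. Necessity of the step-size condition

Call $\theta$ *fitting* if $y_i(u)I_\alpha(x)>0$ for some $i,u,x$.

Suppose that $K_p>0$, $\mu_p=0$, and the images are nonnegative and not all zero, as in the noiseless experiments of [4]. Then every critical point is fitting. Indeed, at a critical point $(\bar s_2+\sigma^2\Sigma_p^{-1})\alpha=\bar s_1\ne0$, where $\bar s_1,\bar s_2$ are now the posterior means of $S_1,S_2$. Hence $\alpha^t\bar s_1>0$.

**Theorem 3.** *Let $K_p$ and $K_g$ be Gaussian, and suppose the points $v_{g,j}$ are not collinear. Let $\Delta_k\downarrow0$ satisfy (2) and $\limsup\Delta_k\log^2k>0$. Then the probability that there is a last run, along which $\theta_k$ converges to a fitting point, is zero.*

In the setting just described, Corollary 1 and Theorem 3 show that the condition $\Delta_k\log^2k\to0$ cannot be weakened.

*Proof.* It suffices to show that each fitting point $\theta^*$ has a neighbourhood $O$ in which the untruncated recursion almost surely does not remain. Countably many such neighbourhoods cover all fitting points.

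Choose $i,u,x$ such that $I_{\alpha^*}(x)$ lies strictly between $0$ and $2y_i(u)$. This is possible because $I_{\alpha^*}$ is continuous and vanishes at infinity.

The vectors $(K_g(v_{u'},v_{g,j}))_j$, $u'\in\Lambda$, have positive entries. They are pairwise non-proportional, because the control points are not collinear. So there is a unit deformation vector $b$ which leaves pixel $u$ fixed and moves every other pixel. Choose $b_0$ sending pixel $u$ to $x$.

There are $\gamma>0$, a relatively compact neighbourhood $O_0$ of $\theta^*$, and a radius with the following property. For $\theta\in O_0$, large $m$, and $\hat b$ in the ball $E_m$ of that radius around $b_0+\sqrt m\,b$,
$$|y_i-K^{\hat b}\alpha|^2\le|y_i|^2-2\gamma .$$
In contrast, the squared residual is at least $|y_i|^2-\gamma$ if all pixels are sent outside a fixed large disc.

Changing one coordinate of $\hat b$ moves every pixel at a nonzero speed. The values of that coordinate which put some pixel in the disc thus form a set of bounded Lebesgue measure. The Gaussian proposal has variance bounded below. With probability bounded below, it misses this set and is then rejected. Hence a whole sweep leaves the deformation of image $i$ at $\hat b\in E_m$ with probability at least $c>0$.

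Fix $\delta>0$, and let $m=\lceil\delta\Delta_k^{-1/2}\rceil$. Choose $O\subset O_0$ on which $(n+a_g)\operatorname{tr}\Gamma$ oscillates by less than $\delta^2/4$. If $\theta_k\in O$, then $s_k$ is bounded and $V_k\le C/\Delta_k$. Unless the chain leaves $O$ sooner, the following occur in succession.

- After $m$ steps, $V$ is bounded by a constant with probability at least $1/2$, by Lemma 1(a).
- The next step places the deformation of image $i$ in $E_m$ with probability at least $e^{-Cm}$, by (13) below.
- This deformation stays there for $m$ further steps with probability at least $c^m$.

By (2), the last $m$ steps increase $\operatorname{tr}s_3$ by at least $m\cdot(\Delta_k/2)\cdot(m/2)\ge\delta^2/4$. So the chain leaves $O$ within $2m+1$ steps with conditional probability at least $e^{-C'm}$. The constant $C'$ depends on $O_0$ but not on $\delta$.

Since (3) fails, $\sum_ke^{-c_0/\sqrt{\Delta_k}}=\infty$ for some $c_0>0$. Choose $\delta<c_0/C'$, and divide time into consecutive windows of the above length. For late windows, $e^{-C'm}$ exceeds the part of this series indexed by the window. The exit probabilities therefore have infinite sum, and the chain almost surely does not remain in $O$. ∎

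## 6. Proof of Theorem 2

Take $S_g=S_3$, and let $S_p$ be $(S_1,S_2)$ expressed in coordinates on the affine hull of its range. This changes neither the algorithm nor $w$. The statistic $S_p$ is bounded, and $V$ is comparable to $1+|\beta|^2$.

### 6.1. Proof of assumption (A1)

Suppose a linear function of $S$ is constant. Its $S_3$-part is then a bounded quadratic form in $\beta$, and so vanishes. Its $S_p$-part vanishes by our choice of coordinates. Thus $\mathcal C$ has nonempty interior.

The function $A$ is finite whenever the $g$-component of $\eta$ is negative definite, and $\phi_g=-\Gamma^{-1}/2$. So $w$ is smooth, and $w(\mathcal L)$ has empty interior by Sard's theorem. Since $f_\theta\le1$,
$$2w\ge\frac{a_p\sigma_0^2}{\sigma^2}+n_p\log\sigma^2+(\alpha-\mu_p)^t\Sigma_p^{-1}(\alpha-\mu_p)+a_g\big(\operatorname{tr}(\Gamma^{-1}\Sigma_g)+\log\det\Gamma\big)-C.$$
The right side has compact sublevel sets in $\Theta$.

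### 6.2. Proof of assumption (A2)

The unique maximizer of $L_g$ is $\Gamma(s)=(s_3+a_g\Sigma_g)/(n+a_g)$. It leaves every compact set as $|s|\to\infty$ in $\mathcal C$.

For $s\in\mathcal C$, we have $Q_s\ge0$ and $s_2\ge0$. Thus $-L_p$ dominates a function of $(\alpha,\sigma^2)$ which is independent of $s$ and has compact sublevel sets. Its value at $(\mu_p,1)$ is bounded in $s$. Hence maximizers exist and lie in one compact set. On that set $f_\theta$ is bounded below, so $\pi_\theta\le C\,\mathcal N(0,\Gamma)^{\otimes n}$. This gives $|\bar s(\theta)|\le C(1+|s|)$.

For fixed $t=\sigma^{-2}$, the unique optimal template is
$$\alpha_t=(ts_2+\Sigma_p^{-1})^{-1}(ts_1+\Sigma_p^{-1}\mu_p).$$
When $\sigma^2$ is estimated, a maximizer also satisfies $t\,(Q_s(\alpha_t)+a_p\sigma_0^2)=n_p$. The left side is rational in $t$ and vanishes at $0$. The equation therefore has finitely many solutions.

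### 6.3. Proof of assumption (A3)

Each Metropolis step preserves $\pi_\theta$. For $\theta$ in a compact set, all acceptance probabilities exceed some $a_0>0$. Put
$$\|\beta\|_\theta^2=\sum_i\beta_i^t\Gamma^{-1}\beta_i,\qquad V_\theta=1+\|\cdot\|^2_\theta.$$
Let $p_j$ be the projection onto $e_j^\perp$ which is orthogonal for this norm. As in [4], the $j$th proposal is $p_j\beta+\zeta_je_j/\|e_j\|_\theta$, where the $\zeta_j$ are independent standard normal variables. Whatever is accepted, the output $\tilde\beta$ of a sweep satisfies
$$\|\tilde\beta\|_\theta^2\le\|\beta\|_\theta^2+|\zeta|^2 .$$

Realize the acceptance decisions with independent uniform variables. Let $E$ be the event that all of them are below $a_0$. It has probability $a_0^N$ and is independent of $\zeta$. On $E$,
$$\tilde\beta=p_N\cdots p_1\beta+B\zeta,$$
where $B$ is triangular and invertible. Hence
$$\Pi_\theta(\beta,d\tilde\beta)\ge e^{-C(1+|\beta|^2+|\tilde\beta|^2)}\,d\tilde\beta,\tag{13}$$
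which is item 1.

A vector whose norm is preserved by $p_N\cdots p_1$ is fixed by every $p_j$, and so is zero. By compactness, this product has norm at most some $\varrho<1$. On $E$ it follows that $\|\tilde\beta\|_\theta^2\le\varrho\|\beta\|_\theta^2+C|\zeta|^2$. Therefore
$$\Pi_\theta V_\theta^2\le(1-a_0^N+a_0^N\varrho^2)V_\theta^2+CV_\theta$$
and, for small $\lambda$,
$$\Pi_\theta e^{\lambda V_\theta}\le(1-a_0^N)(1-2\lambda)^{-N/2}e^{\lambda V_\theta}+Ce^{\lambda\varrho V_\theta}.$$
Taking $\lambda$ small enough gives item 3. Item 4 follows from $\Gamma((1-\Delta)s+\Delta S(\beta))\ge(1-\Delta)\Gamma(s)$.

Finally,
$$\log\frac{f_\theta(\tilde\beta)}{f_\theta(\beta)}=\langle\phi_p(\theta),S_p(\tilde\beta)-S_p(\beta)\rangle,$$
so the acceptance probabilities are uniformly Lipschitz in $\phi_p$. The proposals are continuous in $\phi_g$ in total variation, locally uniformly in $\beta$. The intermediate states of a sweep are tight, so composing the $N$ updates gives item 2. ∎

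## 7. Conclusion and discussion

The algorithm of [4] converges with the noise variance estimated and with no hypothesis on the critical set. For regular step sequences, $\Delta_k\log^2k\to0$ is sufficient, and Theorem 3 shows that it is necessary in a setting used in the experiments of [4].

The two halves of the step-size result have the same explanation. Reaching a deformation of squared size $m$ and staying there for $m$ sweeps has probability $e^{-O(m)}$. It moves the covariance by about $\Delta m^2$, which is of order one when $m$ is of order $\Delta^{-1/2}$.

Theorem 1 uses the exponential family structure, so it does not replace the abstract theorem of [4] for arbitrary mean fields. We have kept the truncation mechanism, and we have not shown that the limits are local maxima. The mixing time of the hybrid Gibbs sampler can grow with the condition number of $\Gamma$, so removing truncation for this sampler would need further estimates.
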